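# On the complexity of finding a facet of the mixed–integer knapsack polyhedron

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the problem of cutting off a fractional vertex of the linear programming relaxation of a mixed–integer knapsack set with a facet of its convex hull. We assume that the hull is full–dimensional and that the integer variables have finite bounds. For every fixed $U$ we give a polynomial–time algorithm for sets whose integer variables are bounded by $U$, with arbitrary coefficients and arbitrary continuous variables. In contrast, for every $\nu>0$ the problem is NP–hard for $n$ integer variables bounded by $n^{\nu}$ and no continuous variables. For these sets it is NP–hard to find any facet at all other than a nonnegativity constraint.

**Key words.** Mixed–integer programming – knapsack sets – facets – lifting – computational complexity

## 1. Introduction

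We ask when one can compute a facet of the convex hull of the mixed–integer knapsack set

$$K=\{(x,w)\in\mathbb Z_+^I\times\mathbb R_+^C:\ ax+gw\le b,\ \ x\le u,\ \ w\le v\}.$$

The data are rational, the bounds $u_i$ are positive integers, and $v$ may have infinite entries. Every constraint of a mixed–integer program with bounded integer variables defines such a set. The basic task in deriving strong cuts from it is the following.

**Facet generation problem.** Given $K$ and a vertex $(\bar x,\bar w)$ of its linear programming (LP) relaxation with $\bar x\notin\mathbb Z^I$, find a facet–defining inequality of $conv(K)$ violated by $(\bar x,\bar w)$.

For the 0–1 knapsack set the solution is classical. The vertex violates a minimal cover inequality, which can be lifted to a facet [3, 12, 20], and Zemel [22] shows that the lifting takes polynomial time. Facets of mixed 0–1 sets are studied in [16, 19].

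For general integer variables the known results are conditional. Sequential lifting [21] always gives a facet, but solves a knapsack problem at each step. Integer cover inequalities [5] need not define facets. Other results concern divisible coefficients [17] or the lifting of two–variable inequalities [1]. The closest work to ours is that of Atamtürk [2], who lifts an inequality with one integer variable in two phases. He obtains two families of closed–form inequalities, each facet–defining under a condition on the coefficients; see [15] for an extension to nonlinear sets. He also points out that arguments that work for 0–1 variables tend to give only low–dimensional faces for general integer variables.

Our goal is to determine whether this difficulty is inherent. The answer has three parts.

1. If some continuous variable can relax the constraint without limit, facet generation is polynomial for arbitrary finite bounds $u$ (Proposition 1). This is a short consequence of [2].
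2. For every fixed $U$, facet generation is polynomial for all sets with $u_i\le U$, $i\in I$ (Theorem 1). To our knowledge this was not known even for pure integer sets with $U=2$.
3. For every fixed $\nu\in(0,1)$, facet generation is NP–hard for pure integer sets with $n$ variables and $u_i\le n^\nu$. It remains so if any cut defining a face of dimension at least $n-n^{1-\nu}$ is accepted (Theorem 2).

Earlier hardness results concern a prescribed inequality [6, 13], a prescribed lifting sequence [7], or separation within a prescribed class [8]. They hold already for 0–1 knapsacks, where facet generation is easy. Karp and Papadimitriou [14] show that, unless NP = coNP, a class of valid inequalities with short certificates cannot contain *all* facets of a hard problem. For integer knapsacks we show that such a class cannot even contain *one* nontrivial facet of every instance.

In Section 2 we illustrate the obstacle to exact lifting and prove the first statement. Section 3 contains the algorithm, and Section 4 the hardness results.

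We use the normalization of [2]. Variables with zero coefficients are deleted, and bounded variables are complemented so that their coefficients are positive. Continuous variables are scaled so that $g_i=\pm1$. Thus $a>0$, and the variables in $C^-=\{i\in C:g_i=-1\}$ are unbounded. We assume that $conv(K)$ is full–dimensional. We write $e_i$ for a unit vector, $|z|$ for the sum of the entries of $z\ge0$, and $a(Z)$ for $\sum_{j\in Z}a_j$.

## 2. Preliminaries

Zemel's algorithm is polynomial because its lifting coefficients are small integers. Lifting a general integer variable involves a division, and the denominators can accumulate.

*Example 1.* For $n\ge2$ let

$$K=\Big\{x\in\{0,1,2\}^{n+1}:\ \sum_{j=0}^n2^{-j}x_j\le1+2^{-n-1}\Big\}.$$

Lifting $x_0\le1$ in the order $x_1,\dots,x_n$ gives $\sum_j2^{-j}x_j\le1$. Indeed, this inequality is valid, and it is tight at $e_1+\dots+e_{j-1}+2e_j$ for each $j\ge1$. Its denominator is $2^n$.

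If $x_n$ is lifted first, it gets the coefficient $1/2$. The tight point $2e_n$ then has room for one unit of any of $x_1,\dots,x_{n-1}$, so these variables get the coefficient zero. The result is the facet $2x_0+x_n\le2$. □

The example suggests looking for a lifting sequence that produces, early on, a tight point with large slack. We do this in Section 3.

### 2.1. Fractional vertices

At a fractional vertex $(\bar x,\bar w)$ the knapsack constraint holds with equality. Exactly one integer variable has a fractional value, and every other variable is at a bound. Throughout, $\ell$ denotes the index of the fractional variable.

### 2.2. Sets with an unbounded continuous variable

Suppose that $C^-\ne\emptyset$, and let $\eta=\lceil\bar x_\ell\rceil$. The vertex violates the mixed–integer rounding inequality

$$a_\ell(\eta-\bar x_\ell)(x_\ell-\eta+1)\le\sum_{i\in C^-}w_i+\sum_{i:\,\bar w_i=v_i}(v_i-w_i).\tag{1}$$

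This inequality defines a facet of the restriction in which the other integer variables are fixed at $\bar x$. To obtain $|C|+1$ affinely independent tight points, first take $x_\ell=\eta-1$ with $w=\bar w$, and with any one variable absent from (1) slightly increased. Then take $x_\ell=\eta$ with the excess absorbed by one variable of $C^-$, and with a small part of the excess shifted to any one other continuous variable of (1).

For $i\in I\setminus\{\ell\}$ put $\bar a_i=a_i$ if $\bar x_i=0$, and $\bar a_i=-a_i$ otherwise. Define

$$m^+=\sum_{i:\ \bar a_i\ge\eta a_\ell}u_i\bar a_i,\qquad m^-=\sum_{i:\ -\bar a_i\ge(u_\ell-\eta+1)a_\ell}u_i|\bar a_i|.$$

Theorems 4 and 6 of [2] give two liftings of (1) whose coefficients can be evaluated in polynomial time. The first defines a facet of $conv(K)$ if $-\bar a_i\le m^++(u_\ell-\eta+1)a_\ell$ for all $i$. The second does so if $\bar a_i\le m^-+\eta a_\ell$ for all $i$.

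**Proposition 1.** *If $C^-\ne\emptyset$, at least one of these two inequalities defines a facet. Hence facet generation is polynomial in this case.*

*Proof.* Suppose that the first condition fails for $i$ and the second for $j$. Then $i$ contributes to $m^-$ and $j$ contributes to $m^+$. So $|\bar a_i|>m^+\ge\bar a_j>m^-\ge|\bar a_i|$, a contradiction. □

## 3. Facets for integer variables with a fixed bound

In this section $u_i\le U$ for all $i\in I$. By Proposition 1 we may assume that $C^-=\emptyset$.

We lift $x_\ell\le\lfloor\bar x_\ell\rfloor$ in three stages. First we lift the variables of a cover. Then we lift further integer variables, in an order that keeps the denominators bounded. Finally, we show that only a bounded number of units of the remaining integer variables need to be considered together, so that the lifting can be completed by enumeration.

### 3.1. Lifting a cover

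Fix $w=\bar w$, and let

$$\bar b=b-|\bar w|,\qquad X=\{x\in\mathbb Z^I:0\le x\le u,\ ax\le\bar b\}.$$

For $S\subseteq I$ let $X(S)$ be the set of points of $X$ with support in $S$. We call $ax$ the *weight* of $x$ and $\bar b-ax$ its *slack*.

Start with $D=\{i:\bar x_i=u_i\}$ and $\lambda=a_\ell(\lceil\bar x_\ell\rceil-\bar x_\ell)$. While some $i\in D$ has $u_ia_i<\lambda$, delete it from $D$ and decrease $\lambda$ by $u_ia_i$. Then define $p$ by $p_\ell=\lfloor\bar x_\ell\rfloor$, $p_i=u_i$ for $i\in D$, and $p_i=0$ otherwise. We have

$$p\le\bar x,\qquad ap=\bar b-(a_\ell-\lambda),\qquad0<\lambda<a_\ell,\qquad u_ia_i\ge\lambda\quad(i\in D).\tag{2}$$

Thus $p\in X$ has positive slack and $p+e_\ell\notin X$.

Let $S_0=D\cup\{\ell\}$. Write $t=x_\ell-p_\ell$ and $z_i=u_i-x_i$ for $i\in D$, and call $(z,t)$ *feasible* if it corresponds to a point of $X(S_0)$. Order $D$ by nonincreasing $a_i$. Lifting $t\le0$ in this order gives the inequality $t\le\pi z$, valid for all feasible pairs, where

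$$\pi_i=\max\Big\{\frac{t-\sum_{h<i}\pi_hz_h}{z_i}:\ (z,t)\text{ feasible},\ z_i\ge1,\ z_h=0\text{ for }h>i\Big\}.\tag{3}$$

Call $i\in D$ a *leader* if fewer than $U^2$ earlier indices have the coefficient $\pi_i$. Let $\rho$ be the number of leaders.

**Lemma 1.**

*(i) We have $1/U\le\pi_i\le U$, and every maximizer in (3) satisfies $1\le t\le U$ and $|z|\le U^2$.*

*(ii) Some maximizer in (3) has $z$ supported on $i$ and earlier leaders.*

*(iii) The number $\rho$ is bounded by a function of $U$.*

*Proof.* (i) By (2) the pair $(u_ie_i,1)$ is feasible, so $\pi_i\ge1/U$. A maximizer satisfies $\pi z=t\le U$, which gives the other bounds.

(ii) Suppose that a maximizer has $z_h\ge1$ for a nonleader $h<i$. There are $U^2$ leaders before $h$ with the coefficient $\pi_h$. By (i), one of them, say $h'$, has $z_{h'}=0$. Since $a_{h'}\ge a_h$, moving one unit of $z$ from $h$ to $h'$ gives another maximizer. Repeat this step.

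(iii) Number the leaders $1,\dots,\rho$ in lifting order, and for each leader $s$ choose a maximizer $(z^s,t^s)$ as in (ii). Call this sequence of pairs the *record* of the instance. The record determines the coefficients of the leaders through the triangular system $\pi z^s=t^s$. For each $s$ there are finitely many possible pairs $(z^s,t^s)$.

Suppose that records can be arbitrarily long. By König's lemma there is an infinite sequence $(z^s,t^s)_{s\ge1}$ every initial segment of which begins some record. It determines numbers $\pi_1,\pi_2,\dots$, and no number occurs more than $U^2$ times.

The supports of the vectors $z^s$ have bounded size. By the $\Delta$–system lemma [9], infinitely many of them have the same pairwise intersection. Passing to a further infinite subsequence, we may write

$$z^s=y+y^s,\qquad t^s=t,\qquad|y^s|=h,$$

where $y$ and all the $y^s$ have pairwise disjoint supports. Here $h\ge1$, because $z^s_s\ge1$ and $y$ has finite support.

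The average coefficient of the units of each $y^s$ is $\varphi=(t-\pi y)/h$. Only finitely many indices have the coefficient $\varphi$. Hence all but finitely many $y^s$ contain an index with a smaller coefficient. Choose $h$ distinct such indices $i_1,\dots,i_h$. Then choose $s$ so that the support of $y^s$ lies beyond all of them, and take an instance whose record begins with the first $s$ pairs.

Weights are nonincreasing along the order. So $z=y+e_{i_1}+\dots+e_{i_h}$ satisfies $az\ge az^s$, and $(z,t)$ is feasible. But $\pi z<\pi y+h\varphi=t$, which contradicts validity. □

By (i), the coefficients (3) can be computed by enumeration in polynomial time. From now on a *constant* is a positive number computed from $U$ and $\rho$ alone. By (iii), it takes finitely many values for fixed $U$.

Every coefficient in $D$ is that of a leader. Multiplying the inequality by $\prod_sz^s_s\le U^\rho$ therefore clears all denominators. In the original variables we obtain

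$$\pi x\le\pi_0,\qquad\pi_0=\pi p,\qquad\pi_i\in\{1,\dots,W\}\quad(i\in S_0),\tag{4}$$

valid for $X(S_0)$, where $W=U^{\rho+1}$. We call $\pi x$ the *value* of $x$, and call $x$ *tight* if its value is $\pi_0$.

Let $\tau$ be the largest slack of a tight point of $X(S_0)$. If $\tau$ is small, weights and coefficients are nearly proportional.

**Lemma 2.** *Let $\alpha=a_\ell/\pi_\ell$ and $\kappa=(U^2+1)^\rho$. Then $|a_i-\alpha\pi_i|\le\kappa\tau$ for all $i\in S_0$.*

*Proof.* Put $d_i=a_i-\alpha\pi_i$, so that $d_\ell=0$. Every tight $x\in X(S_0)$ satisfies $|d(x-p)|=|ax-ap|\le\tau$. For the point in Lemma 1 (ii) this gives

$$|d_i|\le\tau+U^2\max\{|d_h|:h\text{ is a leader before }i\},$$

where an empty maximum is zero. Induction over the leaders gives $|d_i|\le\tau\sum_{j=0}^\rho U^{2j}\le\kappa\tau$. □

### 3.2. The lifting function and a convex approximation

Suppose that (4) has been lifted to a valid inequality for $X(S)$, where $S\supseteq S_0$. Its lifting function is

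$$\Phi_S(t)=\pi_0-\max\{\pi x:x\in X(S),\ ax\le\bar b-t\},\qquad0\le t\le\bar b.$$

To *lift* an index $j\notin S$ with $a_j\le\bar b$ is to add it to $S$ with the coefficient

$$\beta_j(S)=\min\{\Phi_S(ka_j)/k:\ k\in\{1,\dots,u_j\},\ ka_j\le\bar b\}.$$

This preserves validity and creates a tight point with $x_j\ge1$. The number $\beta_j(S)$ lies in $[0,\pi_0]$ and does not increase as $S$ grows.

We say that $S$ has *denominator* $d$ if $d$ is a positive integer with $d\pi_i\in\mathbb Z$ for all $i\in S$. In that case

$$d\,U!\,\beta_j(S)\in\mathbb Z.\tag{5}$$

If $d$ is a constant, then $\pi x$ takes polynomially many values on the integer vectors $0\le x\le u$ supported on $S$. Dynamic programming finds a lightest vector of each value. So $\Phi_S$ and $\beta_j(S)$ can be evaluated in polynomial time, as in [22].

Regard each $i\in S_0$ as $u_i$ *units* of weight $a_i$ and value $\pi_i$. Lay the units along an axis, starting at zero, as intervals of length $\pi_i$ in nondecreasing order of $a_i/\pi_i$. Let $\omega(P)$ be the weight of the segment $[0,P]$, with a partial unit counted proportionally. The function $\omega$ is increasing and convex, with slopes at most

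$$A=\max_{i\in S_0}a_i.$$

By (2) the total weight of the units exceeds $\bar b$. The LP relaxation of $\Phi_{S_0}$ is therefore

$$F(t)=\pi_0-\omega^{-1}(\bar b-t),\qquad0\le t\le\bar b.$$

The function $F$ is convex, has slopes at least $1/A$, and satisfies $F(b̄)=\pi_0$. Discarding the partial unit and using $\Phi_{S_0}(0)=0$ gives

$$F\le\Phi_{S_0}\le F+W,\qquad-W\le F(0)\le0.\tag{6}$$

By convexity and (6), for $s,t\ge0$ with $s+t\le\bar b$,

$$F(s+t)-F(s)\ge F(t)\ge\Phi_{S_0}(t)-W.\tag{7}$$

**Lemma 3.** *For every lifted set $S$ we have $\Phi_S\ge F-W$.*

*Proof.* Let $x\in X(S)$ with $ax\le\bar b-t$. Write $x=x^0+x^1$, where $x^0$ is the part on $S_0$, and put $s=ax^1$. Validity gives $\pi x^1\le\Phi_{S_0}(s)\le F(s)+W$. Also $\pi_0-\pi x^0\ge F(s+t)\ge F(s)+F(t)$. Subtracting gives $\pi_0-\pi x\ge F(t)-W$. □

### 3.3. A lifting sequence with bounded denominators

We use the following constants, each defined from earlier ones:

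$$\varepsilon_0=\frac1{2(U!)^2},\qquad\sigma=\frac{\varepsilon_0}{12\kappa W^4},\qquad L=W!,\qquad N=\Big\lceil\frac{4L}\sigma\Big\rceil,\qquad q=N!,\qquad\delta=\frac\sigma q,$$

$$\gamma=\min\Big\{\frac\delta2,\frac1{q(U!)^{q+1}}\Big\},\qquad Q=N\Big\lceil\frac L\gamma\Big\rceil,\qquad H=U+Q+\Big\lceil\frac{3WL}\sigma\Big\rceil,\qquad\varepsilon=\frac\sigma{4Q}.$$

Note that $Q\ge q$ and $\varepsilon\le\min\{\varepsilon_0,\delta/2\}$. For $j\in I\setminus S_0$ define

$$\theta_j=F((H+1)a_j)-F(Ha_j)$$

if $(H+1)a_j\le\bar b$, and $\theta_j=\infty$ otherwise. This is the value that the LP relaxation gives up to make room for one more unit of $j$ when $H$ units are already present.

Call $j\notin S$ *unprofitable* if $\theta_j=\infty$ or $\beta_j(S)\le\theta_j-\varepsilon$, and *profitable* otherwise. An unprofitable index remains so when other indices are lifted. Our aim is to lift until no profitable index is left. The first step produces a tight point with large slack.

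**Lemma 4.** *In polynomial time we can lift to a set $S_1$ with denominator $U!$ such that the following holds. If the set $J$ of profitable indices outside $S_1$ is nonempty, there is a tight point $x^*\in X(S_1)$ with slack at least $\sigma A$, and its part $x^0$ on $S_0$ satisfies*

$$a_j>\sigma A\quad\text{and}\quad\pi_0-\pi x^0\le F(Ua_j)+W\qquad\text{for all }j\in J.\tag{8}$$

*Proof.* It suffices to obtain everything except $a_j>\sigma A$. Indeed, if $a_j\le\sigma A$ for a remaining index $j$, then $x^*+e_j\in X$, so lifting $j$ gives it the coefficient zero. We lift all such indices at the end.

If $\tau\ge\sigma A$, take for $x^*$ a tight point of $X(S_0)$ with slack $\tau$. The second inequality in (8) follows from (6). So assume that $\tau<\sigma A$.

*Claim. Let $x$ be a lightest optimal solution of the problem defining $\Phi_{S_0}(t)$. If $ax>\bar b-t-\sigma A$, then $\Phi_{S_0}(t)\le F(t)+\varepsilon_0$.*

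We use a standard exchange argument; cf. [18]. Put $P=\pi x$, and let $y$ be the vector given by the segment $[0,P]$ of the axis. It has at most one fractional entry. Among the lightest integer vectors of value $P$, we may take $x$ closest to $y$ in the $\ell_1$ norm.

Suppose that the positive and negative parts of $x-y$ both contain at least $W^2$ whole units. Then the positive part contains $W$ units of a common value $\pi'$, and the negative part contains $W$ units of a common value $\pi''$. Remove $\pi''$ of the former from $x$ and add $\pi'$ of the latter. The value is unchanged, the weight does not increase by the ordering of the axis, and $x$ moves closer to $y$. This is a contradiction.

So one of the two parts has norm at most $W^2$. The parts have equal values, and hence $\|x-y\|_1\le2W^3$. By Lemma 2,

$$ax-\omega(P)=(a-\alpha\pi)(x-y)\le2W^3\kappa\sigma A.$$

Consequently $\bar b-t-\omega(P)\le3W^3\kappa\sigma A$.

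Lemma 2 also gives $A\le\alpha W+\kappa\sigma A$. Since $\kappa\sigma\le1/(4W)$, we get $\alpha\ge A/(2W)$ and

$$a_i/\pi_i\ge\alpha-\kappa\sigma A\ge A/(4W)\qquad(i\in S_0).$$

The slopes of $\omega^{-1}$ are thus at most $4W/A$. So $\omega^{-1}(\bar b-t)-P\le12W^4\kappa\sigma=\varepsilon_0$, which proves the claim.

For each $j\notin S_0$ with $a_j\le\bar b$, let $k_j$ attain $\beta_j(S_0)$, and let $x^j$ be a lightest optimal solution for $\Phi_{S_0}(k_ja_j)$. Call $j$ *loose* if $x^j+k_je_j$ has slack at least $\sigma A$, and *snug* otherwise. For snug $j$, the claim, convexity and $F(0)\le0$ give

$$\beta_j(S_0)\le F(k_ja_j)/k_j+\varepsilon_0\le\theta_j+\varepsilon_0.\tag{9}$$

If there are loose indices, lift one of smallest weight, say $j^*$, and put $x^*=x^{j^*}+k_{j^*}e_{j^*}$. Then go through the snug indices, and lift $j$ if and only if its current coefficient $\beta_j(S)$ still equals $\beta_j(S_0)$.

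All coefficients assigned are multiples of $1/U!$. By (5), a snug index that is skipped has $\beta_j(S)\le\beta_j(S_0)-2\varepsilon_0$, so it is unprofitable by (9). Every remaining profitable $j$ is therefore loose, and $a_j\ge a_{j^*}$. Hence

$$\pi_0-\pi x^0=\Phi_{S_0}(k_{j^*}a_{j^*})\le F(Ua_j)+W.\qquad\square$$

The point $x^*$ restricts the residues modulo $L$ of all coefficients assigned later in $J$.

**Lemma 5.** *Let $S\supseteq S_1$ be obtained by further lifting, and let $Z\subseteq S\cap J$ with $1\le|Z|\le Q$. Then there is no integer $m$ with*

$$\theta(Z)-\sigma\le mL<\pi(Z).$$

*Proof.* Suppose that there is. We add $Z$ to $x^*$ and make room by removing units of smaller total value.

Put $t_0=U\min_{j\in Z}a_j+2WLA$ and $t_1=t_0+a(Z)$. By (8) we have $A<a_j/\sigma$ for $j\in Z$, so

$$t_1+LA\le H\max_{j\in Z}a_j\le\bar b.$$

Partition $[t_0,t_1]$ into intervals of lengths $a_j$, $j\in Z$, in nondecreasing order. The interval of $j$ starts no later than $Ha_j$. By convexity, $F(t_1)-F(t_0)\le\theta(Z)$.

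Replace $m$ by the least integer with $mL\ge F(t_1)-F(t_0)-\sigma$. We still have $mL<\pi(Z)$. Also $m\ge1$, since $F(t_1)-F(t_0)\ge a(Z)/A>\sigma$. Put $P=\pi_0-F(t_0)$. The slopes of $F$ are at least $1/A$, so

$$mL\le F(t_1+LA)-F(t_0)\le P.$$

For the same reason, (8) gives $\pi x^0\ge P+WL$.

Scan the units of $x^0$ from right to left on the axis. Collect units of equal value into bundles of total value $L$, which is possible because every $\pi_i$, $i\in S_0$, divides $L$. The incomplete bundles always have total value less than $WL$. So the scan completes $m$ bundles, and we stop at that moment.

The unscanned units of $x^0$ have total value at least $P-mL$, and they lie to the left of the bundled units. The bundled units therefore occupy a set of length $mL$ to the right of $P-mL$. By convexity, their weight is at least $\omega(P)-\omega(P-mL)$.

Now $\omega(P)=\bar b-t_0$. Moreover $P-mL\le\pi_0-F(t_1)+\sigma$, which gives $\omega(P-mL)\le\bar b-t_1+\sigma A$. The bundles thus weigh at least $a(Z)-\sigma A$.

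Remove them from $x^*$ and add one unit of each $j\in Z$. Since $x^*$ has slack at least $\sigma A$, the resulting point lies in $X(S)$. Its value is $\pi_0-mL+\pi(Z)>\pi_0$, which contradicts validity. □

**Proposition 2.** *In polynomial time we can lift to a set $S$ with constant denominator such that every $j\in I\setminus S$ is unprofitable.*

*Proof.* Start from $S_1$. Let $G=(L/q)\mathbb Z$, and for $j\in J$ let $c_j$ be the least point of $G$ with $c_j\ge\theta_j-\delta$. We lift in two phases.

*Phase 1. While some $j\in J\setminus S$ has $\beta_j(S)\ge c_j$, lift it.*

Fewer than $q$ of these indices get $\pi_j>c_j$. Otherwise take $q$ of them. The group $G/L\mathbb Z$ has order $q$, so by considering partial sums we find a nonempty subset $Z$ with $c(Z)\in L\mathbb Z$. Then

$$\theta(Z)-\sigma\le c(Z)<\pi(Z),$$

contrary to Lemma 5.

All other coefficients assigned in this phase lie in $G$. By (5), the set $S$ has denominator $q(U!)^q$ throughout the phase. At its end, (5) also gives

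$$\beta_j(S)\le c_j-\gamma\qquad(j\in J\setminus S).\tag{10}$$

*Phase 2. While some $j\in J\setminus S$ is profitable, lift it.*

We show that this phase has a constant number of steps. By (10) and the minimality of $c_j$, each coefficient assigned satisfies

$$c_j-L/q+\delta/2<\theta_j-\varepsilon<\pi_j\le c_j-\gamma.$$

So its distance from $G$ is at least $\gamma$.

Let $\xi$ be such a coefficient. By Dirichlet's approximation theorem, there are integers $k\in[1,N]$ and $m$ such that $\zeta=k\xi-mL$ satisfies $|\zeta|\le L/N\le\sigma/4$. Since $k$ divides $q$, we have $mL/k\in G$, and hence $|\zeta|\ge\gamma$. The first $\lceil L/\gamma\rceil$ multiples of $\zeta$ therefore go around $\mathbb R/L\mathbb Z$ in steps of length at most $\sigma/4$. So there is an integer $h\in[1,Q]$ with

$$h\xi\in[\sigma/4,\sigma/2]+L\mathbb Z.\tag{11}$$

Divide $\mathbb R/L\mathbb Z$ into $\lceil8QL/\sigma\rceil$ equal arcs. Suppose that one arc contains the coefficients of $Q$ indices lifted in Phase 2. Let $\xi$ be one of these coefficients, take $h$ from (11), and let $Z$ consist of $h$ of these indices. For some integer $m$,

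$$mL+\sigma/8\le\pi(Z)\le mL+5\sigma/8.$$

Then $\theta(Z)\le\pi(Z)+Q\varepsilon<mL+\sigma$, again contrary to Lemma 5.

Phase 2 thus has at most $Q\lceil8QL/\sigma\rceil$ steps. By (5) the denominator remains constant, so every step takes polynomial time. □

### 3.4. Lifting the remaining variables

Fix $S$ and its coefficients as in Proposition 2, and let $T=I\setminus S$. Let $\Gamma$ be the set of vectors $(\pi_T,\mu)\in\mathbb R^T\times\mathbb R^C$ for which

$$\pi x+\mu(w-\bar w)\le\pi_0\tag{12}$$

is valid for $K$. Since $conv(K)$ is a polytope, $\Gamma$ is a polyhedron. It is nonempty, because an inequality valid on the face $\{x_T=0,\ w=\bar w\}$ becomes valid everywhere when deviations from these bounds are penalized enough. It is pointed, because $conv(K)$ is full–dimensional.

The remaining coefficients may have large denominators. The next lemma shows that this does no harm. It is similar in spirit to the core of a knapsack problem [4], outside which few variables can leave their LP values. Let

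$$R=H+\lceil(H+3)W/\varepsilon\rceil.$$

**Lemma 6.** *If (12) holds for all $(x,w)\in K$ with $|x_T|\le R$, then it is valid for $K$.*

*Proof.* Suppose not, and choose a violating point $(x,w)$ with $s=|x_T|>R$ minimal.

If $\bar w_i=0$, then $w_i$ can be increased at $(p,\bar w)$ by (2), so $\mu_i\le0$. We may therefore assume that $w_i=0$ for all such $i$. Put $y=\bar w-w\ge0$. Then

$$ax\le\bar b+|y|,\qquad\pi x-\mu y>\pi_0.$$

List the units of $x_T$ as $j_1,\dots,j_s$ in nonincreasing order of weight. Suppose that one of them, say $j$, has $a_j\le|y|$, and put $y'=(a_j/|y|)y$. The point $(p+e_j,\bar w-y')$ is in $K$, so $\pi_j\le\mu y'$ by hypothesis. Then $(x-e_j,w+y')\in K$ still violates (12), contrary to minimality. Hence $|y|<a_{j_s}$.

Put $t_0=0$, $t_h=a_{j_1}+\dots+a_{j_h}$, and $t=t_s-|y|$. Then $t_{s-1}<t\le\bar b$. Since $R\ge U$, the hypothesis gives $\pi_j\le\beta_j(S)\le\Phi_{S_0}(a_j)$ for each listed $j$. We bound the increments of $F$ in three ranges.

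For $1\le h\le H$, inequality (7) gives

$$F(t_h)-F(t_{h-1})\ge\pi_{j_h}-W.$$

For $H<h<s$ we have $t_{h-1}\ge Ha_{j_h}$ and $(H+1)a_{j_h}\le t_h\le\bar b$. So $\theta_{j_h}$ is finite. Since $j_h$ is unprofitable,

$$F(t_h)-F(t_{h-1})\ge\theta_{j_h}\ge\pi_{j_h}+\varepsilon.$$

For the last unit $j=j_s$, let $x'$ be optimal for $\Phi_{S_0}(a_j-|y|)$. Applying the hypothesis to $(x'+e_j,w)\in K$ gives $\pi_j-\mu y\le\Phi_{S_0}(a_j-|y|)$. By (7),

$$F(t)-F(t_{s-1})\ge\pi_{j_s}-\mu y-W.$$

Add these inequalities and use $F(0)\ge-W$. With Lemma 3 we obtain

$$\pi_0-\pi_Sx_S\ge\Phi_S(t)\ge F(t)-W\ge\pi_Tx_T-\mu y+(s-1-H)\varepsilon-(H+3)W.$$

By the choice of $R$, the right hand side is at least $\pi_Tx_T-\mu y$. So the point satisfies (12), a contradiction. □

**Theorem 1.** *Fix a positive integer $U$. There is a polynomial–time algorithm that, given a mixed–integer knapsack set $K$ with $u_i\le U$ for all $i\in I$ and $conv(K)$ full–dimensional, and given a fractional vertex of its LP relaxation, finds a facet–defining inequality of $conv(K)$ violated by the vertex.*

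*Proof.* If $C^-\ne\emptyset$, use Proposition 1. Otherwise compute $S$ and $\pi_S$ by Proposition 2.

By Lemma 6, separation over $\Gamma$ takes polynomial time. We enumerate the vectors $x_T$ with $|x_T|\le R$ and the values of $\pi_Sx_S$. For each pair we take a lightest $x_S$ and optimize over $w$ by linear programming. The inequalities describing $\Gamma$ come from vertices of $conv(K)$ and have polynomial size. For a nonempty pointed polyhedron with these two properties, a vertex can be found in polynomial time [11, Section 6.5]. Let $(\pi_T,\mu)$ be a vertex of $\Gamma$.

We show that (12) defines a facet. Its face contains $(p,\bar w)$, so every equation holding on the face has the form

$$\pi'(x-p)+\mu'(w-\bar w)=0.$$

Subtract a multiple of $(\pi,\mu)$ to make $\pi'_\ell=0$. Each other index of $S$ has a tight point that differs from $(p,\bar w)$ in that coordinate, and otherwise only in $\ell$ and in coordinates lifted earlier. Hence $\pi'_S=0$. Since $(\pi_T,\mu)$ is a vertex of $\Gamma$, its tight constraints then force $(\pi'_T,\mu')=0$. So the face is a facet.

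As $\pi_\ell>0$, this facet is not a nonnegativity constraint. Since $K$ is closed under decreasing coordinates, it follows that $\pi\ge0$. By (2),

$$\pi\bar x-\pi_0=\pi(\bar x-p)\ge\pi_\ell(\bar x_\ell-p_\ell)>0.\qquad\square$$

*Remark 1.* Theorem 1 does not extend to two constraints unless P = NP, even for $U=1$. Given positive integers $s_1,\dots,s_n$, a target $s_0\le\sum_is_i$ and $2\le k\le n$, put $M=2\sum_is_i$. Consider the 0–1 solutions of

$$\sum_i(M+s_i)x_i\le kM+s_0,\qquad\sum_i(M-s_i)x_i\le kM-s_0.$$

If no $k$ of the numbers sum to $s_0$, the hull is described by the bounds and $\sum_ix_i\le k-1$. Otherwise this inequality is invalid. So any facet other than a bound decides a subset sum problem.

## 4. Integer variables with larger bounds

We now construct pure integer knapsack sets whose hull is a prescribed simplex exactly when an NP–complete problem has no solution. The notation of Section 3 is no longer in force.

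An instance of exact cover by 3–sets consists of a set $E$ with $|E|=m=3h$ and distinct triples $T_1,\dots,T_s\subseteq E$. Deciding whether $h$ of the triples cover $E$ is NP–complete [10].

Let $p_e$, $e\in E$, be the first $m$ primes larger than $m$. They are bounded by a polynomial in $m$. Put

$$P=\prod_{e\in E}p_e,\qquad P_j=\prod_{e\in T_j}p_e,\qquad R=m\max_jP_j,$$

$$\mathcal R=\{r\in\{1,\dots,R\}:\gcd(r,P)=1\},\qquad M=P\operatorname{lcm}(\mathcal R),\qquad B=(h+R)M.$$

For each $j$ choose $r_j\in\mathcal R$ with $r_j\equiv M/P_j\pmod{P_j}$. Such a number exists. The residue class contains $m$ positive integers up to $mP_j$, all coprime to $P_j$, and each of the other $m-3$ primes $p_e$ divides at most one of them.

We use a *triple variable* with coefficient $M/(r_jP_j)$ for each $j$, and a *filler variable* with coefficient $M/r$ for each $r\in\mathcal R$. Let $\alpha$ be the vector of these coefficients, and let $c(x)$ be the sum of the triple variables. Every $\alpha_i$ is an integer dividing $B$, and

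$$k_i:=B/\alpha_i\le\Lambda:=(h+R)R^2.$$

The number of variables and $\Lambda$ are polynomial in $m$, and all the data can be computed in polynomial time.

**Lemma 7.** *There is a nonnegative integer vector $x$ with $\alpha x=B+1$ and $c(x)\le h$ if and only if there is an exact cover.*

*Proof.* Modulo $p_e$, the coefficient of triple $j$ is $1$ if $e\in T_j$ and $0$ otherwise. The filler coefficients and $B$ are $0$ modulo $p_e$. So if $\alpha x=B+1$, the triples in the support of $x$ cover $E$. If also $c(x)\le h$, they form an exact cover.

Conversely, let the triple variables be the indicator of an exact cover. Their contribution to $\alpha x$ is congruent to $1$ modulo $P$. The filler coefficients have greatest common divisor $P$, so we can choose integer values for the fillers with $\alpha x\equiv1\pmod M$. Reducing the filler of each $r$ modulo $r$ preserves this congruence and makes $x$ nonnegative. Now $\alpha x\le hM+RM=B$. Increase the filler of $r=1$, whose coefficient is $M$, until $\alpha x=B+1$. □

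**Theorem 2.** *Fix $\nu\in(0,1)$. The following problem is NP–hard. Given a pure integer knapsack set $K$ with $n$ variables, $u_i\le n^\nu$ for all $i$ and $conv(K)$ full–dimensional, together with a fractional vertex of its LP relaxation, find a valid inequality $\pi x\le\pi_0$ that has a positive coefficient and defines a face of dimension at least $n-n^{1-\nu}$.*

*In particular, for these sets facet generation is NP–hard, and so is finding any facet other than a nonnegativity constraint.*

*Proof.* Let $n_0$ be the number of variables constructed above. Replace each by a class of $t=(\Lambda+n_0+1)^{\lceil1/\nu\rceil}$ identical copies, so that $n=tn_0$. Lemma 7 is unaffected. Define

$$K=\{x\in\mathbb Z_+^n:\ \Lambda\,\alpha x+c(x)\le\Lambda(B+1)+h,\ \ x_i\le k_i+1\text{ for all }i\}.$$

The bounds are at most $n^\nu$, and $t\ge n^{1-\nu}$. The LP relaxation has a fractional vertex in which one copy of the filler of $r=1$ equals $h+R+(1+h/\Lambda)/M$ and all other variables are zero.

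Let $x\in\mathbb Z_+^n$. If $\alpha x\le B+1$, then $x$ satisfies the bounds. There are three cases.

- If $\alpha x\le B$, then $c(x)\le\max_ik_i\le\Lambda$, so $x\in K$.
- If $\alpha x=B+1$, then $x\in K$ if and only if $c(x)\le h$.
- If $\alpha x\ge B+2$, then $x\notin K$, because $\Lambda>h$.

In particular, $K$ contains $0$ and all the points $k_ie_i$, so its hull is full–dimensional.

Let $\pi x\le\pi_0$ be an inequality as in the theorem. Since it has a positive coefficient, $\pi_0>0$. We claim that there is no exact cover if and only if every class contains an index $i$ with $\pi_ik_i=\pi_0$. This condition is easily tested, so the claim proves the theorem.

Suppose that there is no exact cover. By Lemma 7,

$$conv(K)=\{x\ge0:\alpha x\le B\},\tag{13}$$

the simplex with vertices $0$ and $k_ie_i$. The face has dimension at least $n-t$ and does not contain $0$. It therefore omits at most $t-1$ of the vertices $k_ie_i$, and so contains one from every class.

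Conversely, suppose that every class has such an index and that an exact cover exists. Place the solution from Lemma 7 on these copies. The resulting point is in $K$ and satisfies $\pi x=\pi_0(B+1)/B>\pi_0$, which contradicts validity. □

Following [14], call a class of valid inequalities *certifiable* if the set of pairs consisting of a knapsack set and one of its inequalities in the class, written in lowest terms, belongs to NP. This includes every class given by a formula that can be evaluated in polynomial time from a short list of parameters, such as a cover or a multiplier.

**Corollary 1.** *Fix $\nu\in(0,1)$. Unless NP = coNP, no certifiable class contains a facet other than a nonnegativity constraint for every full–dimensional pure integer knapsack set with $u_i\le n^\nu$.*

*Proof.* Take such a class and the set $K$ above. If there is no exact cover, the class contains $\alpha x\le B$ by (13). Otherwise this inequality is invalid and is not in the class. So the complement of exact cover belongs to NP. □

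*Remark 2.* Taking $t=2^{\lceil m^\delta\rceil}$ for a fixed $\delta>0$ makes the bounds at most $(\log n)^{O(1/\delta)}$. So if facet generation were polynomial for every polylogarithmic bound, exact cover could be solved in time $2^{O(m^\delta)}$ for every $\delta>0$.

## 5. Concluding remarks

The guarantee provided by lifted covers, that every fractional vertex can be cut off by an efficiently computable facet, extends to integer variables with any fixed bound. By [2] it also holds for arbitrary finite bounds when a continuous variable can relax the constraint without limit. Without either assumption it fails, unless P = NP. By Corollary 1, the side conditions attached to explicit classes of integer knapsack facets cannot all be removed, unless NP = coNP.

Theorem 1 is a complexity result and does not give a practical cut generator. The exponent in its running time grows extremely fast with $U$, and the proof of Lemma 1 gives no explicit bound on it.

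Two questions remain open. The first is whether facet generation takes time $f(U)$ times a polynomial independent of $U$. The second is whether, in the pure integer case, every fractional vertex is cut off by a facet with integer coefficients at most $f(U)\,n$. Sections 3.1–3.3 give such a bound for all variables except the unprofitable ones.
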